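# The Effect of the Added Square Term in Total-Variation-Based Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for total variation (TV) deblurring add a small term $\frac\alpha2\|u\|^2$ to the objective in order to make a matrix invertible. We determine what this term does to the restored image. On a fixed grid, for every blur and every datum, the perturbed minimizer $u_\alpha$ is within $O(\alpha)$ of the minimizer $u_0$ of least norm. For the isotropic model on the two-dimensional torus, with a $W^{1,2}$ kernel or with a $BV$ kernel and continuous data, the term is a singular perturbation. A strictly stable edge of height $a$ becomes, asymptotically, a linear ramp of width $\alpha a\psi$, where $\psi$ solves a Jacobi equation along the edge. All other edges spread more widely. For injective analytic blurs, such as the Gaussian, we compute $\lim\|u_\alpha-u_0\|_{L^2}^2/\alpha$ for every datum. For these blurs we also prove that all edges are strictly stable when the datum avoids a countable union of Lipschitz hypersurfaces. The error is then asymptotic to $c\sqrt\alpha$ with $c>0$, unless $u_0$ is constant.

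**AMS subject classifications:** 68U10, 65K10, 49Q20

**Key words:** Image restoration, total variation, Tikhonov term, level sets, Jacobi operator.

## 1 Introduction

Total variation has been a standard regularizer since the work of Rudin, Osher and Fatemi [1], mainly because it allows the restored image to have sharp edges. Many solvers for the model work with a dual variable. Examples are the Bermúdez-Moreno algorithm as used in [2] and the fixed point algorithm of [3].

Zhu, Shu and Cheng [4] unified these two algorithms and applied them to deblurring. Their schemes invert $A=K^TK+\alpha I$, where $K$ is the blur, so they minimize the TV objective plus $\frac\alpha2\|u\|^2$. The same term is used in [5]. It is justified in [4] by its small effect on the objective value. However, the step size bound $\lambda\le2\alpha/\|BB^T\|_2$ of [4], where $B$ is the discrete gradient, makes a very small $\alpha$ expensive. It is therefore natural to ask how far, and in what way, the term changes the *image*.

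Earlier work gives part of the answer. On a grid, error bounds [6, 7] place the perturbed minimizer within $O(\alpha)$ of the solution set. This gives only $O(\sqrt\alpha)$ for the distance to its limit. Lipschitz-type stability is known when the solution is unique [8]. In the continuous setting, the regularity theory for denoising [9] implies that the perturbed minimizer has no jumps, but does not say what replaces them. Level lines of TV solutions have been studied for vanishing noise in [10, 11, 12]. The closest work is [12], where strict stability of the edges is a hypothesis.

The main contributions of this paper are as follows.

- On a fixed grid, the image moves by $O(\alpha)$ for both models of [4], without uniqueness or strict complementarity (Proposition 3.1).
- On the torus, under the regularity condition (H) of Section 2, we find the slope of the layer that replaces each edge. We deduce the limit of $\alpha\int|\nabla u_\alpha|^2$ and a sharp lower bound for the error. No nondegeneracy is assumed (Propositions 4.1 and 4.2).
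- For injective analytic blurs on the torus, we compute $\lim\|u_\alpha-u_0\|^2/\alpha$ and prove that strict stability holds for almost every datum (Propositions 5.1 and 5.2).

Section 2 states the models, and Section 3 treats the discrete ones. Section 4 describes the edges in the continuous model. Section 5 gives the exact asymptotics for analytic kernels, and Section 6 contains examples.

## 2 Problem formulation

Let $F$ be one of the objectives below, and let $u_0$ be its minimizer of least norm. For $\alpha>0$ set
$$u_\alpha=\arg\min F_\alpha,\qquad F_\alpha(u)=F(u)+\frac\alpha2\|u\|^2 .$$
It is classical that $\|u_\alpha\|\le\|u_0\|$ and that $u_\alpha\to u_0$ in norm as $\alpha\to0$ [13]. Unmarked norms are Euclidean or $L^2$ norms. Constants may depend on everything except $\alpha$ and the gray level $t$.

The discrete objective is
$$F(u)=\frac12\|Ku-f\|^2+\sum_{i=1}^N\|D_iu\|, \tag{2.1}$$
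with arbitrary matrices $K$ and $D_i$. It covers the TV model (TVL2) and the TV plus wavelet model (TVL1L2) of [4], with isotropic or anisotropic TV and any frame.

The continuous objective is defined on $L^2(\Omega)$, with $\Omega=\mathbb R^2/\mathbb Z^2$, by
$$F(u)=\frac12\|Ku-f\|^2+\beta\,TV(u),\qquad Ku=k*u,\qquad \int_\Omega k=1. \tag{2.2}$$
Here $TV$ is isotropic and $\beta>0$ is fixed. Minimizers exist by the Poincaré inequality. We always assume:

**(H)** Either $k\in W^{1,2}(\Omega)$ and $f\in L^2(\Omega)$, or $k\in BV(\Omega)$ and $f$ is continuous.

The second case includes the uniform blur. For $\alpha\ge0$ put
$$q_\alpha=f-Ku_\alpha,\qquad \eta_\alpha=K^*q_\alpha,\qquad \xi_\alpha=\eta_\alpha-\alpha u_\alpha .$$
The optimality condition is
$$\xi_\alpha\in\beta\,\partial TV(u_\alpha). \tag{2.3}$$
The functions $\eta_\alpha$ are bounded in $C^1(\Omega)$, and $\eta_\alpha\to\eta_0$ in $C^1(\Omega)$. To see this, put the derivative on the kernel. In the second case of (H), note that $k\in L^2$, so that $q_\alpha\to q_0$ uniformly.

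## 3 A linear estimate for the TVL2 and TVL1L2 models

We build an approximate solution from an auxiliary quadratic program, as is usual in sensitivity analysis [14]. The point is that its complementarity defect is of third order.

**Proposition 3.1.** *For the objective (2.1), $\|u_\alpha-u_0\|=O(\alpha)$.*

*Proof.* Choose $p_i$ with $\|p_i\|\le1$, $\langle p_i,D_iu_0\rangle=\|D_iu_0\|$ and
$$K^T(Ku_0-f)+\sum_iD_i^Tp_i=0 .$$
Then
$$F(u)-F(u_0)=\frac12\|K(u-u_0)\|^2+\sum_i\big(\|D_iu\|-\langle p_i,D_iu\rangle\big). \tag{3.1}$$
Let $J=\{i:D_iu_0\ne0\}$. For $i\in J$ put $R_i=(I-p_ip_i^T)/\|D_iu_0\|$. For $i\notin J$ put $N_i=\{z:\|z\|=\langle p_i,z\rangle\}$, which is a ray or $\{0\}$. Consider
$$\min_d\ \frac12\|Kd\|^2+\frac12\sum_{i\in J}\langle R_iD_id,D_id\rangle+\langle u_0,d\rangle\quad\text{subject to } D_id\in N_i\ (i\notin J).$$

Suppose that a feasible $d$ annihilates the quadratic part. By (3.1), $u_0+\tau d$ minimizes $F$ for small $\tau>0$, and hence $\langle u_0,d\rangle\ge0$. A convex quadratic program on a polyhedral cone with this property has a solution [15].

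Let $d$ be a solution. Its optimality conditions are
$$K^TKd+\sum_iD_i^Tr_i+u_0=0,$$
where $r_i=R_iD_id$ for $i\in J$. For $i\notin J$, the vector $r_i$ lies in the polar cone of $N_i$, and $\langle r_i,D_id\rangle=0$.

Put $v=u_0+\alpha d$. For $i\in J$ let $\tilde p_i=D_iv/\|D_iv\|$. For $i\notin J$ let $\tilde p_i$ be the projection of $p_i+\alpha r_i$ onto the unit ball. In both cases
$$\tilde p_i=p_i+\alpha r_i+O(\alpha^2).$$
For $i\in J$ this is Taylor's formula. For $i\notin J$ it holds because either $\|p_i\|<1$ or $\langle p_i,r_i\rangle\le0$. Since $D_iv=\alpha D_id$ for $i\notin J$, we obtain
$$\varepsilon:=\sum_i\big(\|D_iv\|-\langle\tilde p_i,D_iv\rangle\big)=O(\alpha^3),$$
$$e:=K^T(Kv-f)+\sum_iD_i^T\tilde p_i+\alpha v=O(\alpha^2).$$
Finally, $\|D_iu_\alpha\|\ge\langle\tilde p_i,D_iu_\alpha\rangle$ gives
$$0\ge F_\alpha(u_\alpha)-F_\alpha(v)\ge-\varepsilon+\langle e,u_\alpha-v\rangle+\frac\alpha2\|u_\alpha-v\|^2 .$$
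Thus $\|u_\alpha-v\|=O(\alpha)$. □

## 4 Edges under the level set framework

From now on $F$ is the objective (2.2).

### 4.1 Level sets

Let $P$ denote perimeter. For $g\in C^1(\Omega)$, let $\mathcal M(g)$ be the family of minimizers of
$$G_g(E)=\beta P(E)-\int_Eg,$$
with the metric $|E\triangle E'|$. We write $\nu$ for the outer normal and $H$ for the curvature, which is positive for a disc.

**Lemma 4.1** (see [16, Part III] and [17, Section 4])**.** *Let $g_n\to g$ in $C^1(\Omega)$ and $E_n\in\mathcal M(g_n)$.*

*(a) Each $E\in\mathcal M(g)$ has an open representative bounded by finitely many disjoint closed $C^3$ curves, on which $\beta H=g$.*

*(b) A subsequence of $(E_n)$ converges, and every limit belongs to $\mathcal M(g)$.*

*(c) If $E_n\to E$, then for large $n$ the set $E_n$ is obtained from $E$ by replacing each boundary curve $\Gamma$ with a normal graph $\{x+w_n(x)\nu(x):x\in\Gamma\}$, where $w_n\to0$ in $C^2(\Gamma)$.*

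The cited theory of almost minimizers gives regularity and convergence in $C^{1,\gamma}$. The higher regularity follows by solving the curvature equation (4.2) below for $w''$.

Write $E_t^\alpha=\{u_\alpha>t\}$ and $E_t=E_t^0$. The next lemma collects standard arguments, compare [9, 10, 11].

**Lemma 4.2.** *There is a constant $M$ such that, for $0\le\alpha\le1$ and $t\in\mathbb R$:*

*(a) $\int_E\xi_\alpha\le\beta P(E)$ for all $E$, with equality for $E=E_t^\alpha$;*

*(b) $E_t^\alpha\in\mathcal M(\eta_\alpha-\alpha t)$;*

*(c) $\|u_\alpha\|_\infty<M$ and $P(E_t^\alpha)\le M$;*

*(d) if $\alpha>0$, then $u_\alpha$ is Lipschitz and $\alpha|\nabla u_\alpha|\le M$.*

*Proof.* By (2.3), $\langle\xi_\alpha,v\rangle\le\beta TV(v)$ for all $v$, with equality at $u_\alpha$. The coarea formula gives (a) for almost every $t$. Lower semicontinuity along $t'\downarrow t$ gives it for every $t$.

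For (b), write
$$G_{\eta_\alpha-\alpha t}(E)=\Big(\beta P(E)-\int_E\xi_\alpha\Big)+\alpha\int_E(t-u_\alpha).$$
The set $E_t^\alpha$ minimizes both terms.

For large $t$ we have $|E_t^\alpha|\le\|u_0\|^2/t^2\le\frac12$. The isoperimetric inequality and comparison with the empty set then give
$$c|E_t^\alpha|^{1/2}\le\beta P(E_t^\alpha)\le\|\eta_\alpha\|_\infty|E_t^\alpha| .$$
So $E_t^\alpha$ is empty above a level independent of $\alpha$. The same argument applies to $-u_\alpha$, and (a) then bounds the perimeters.

Finally, (2.3) says that $u_\alpha$ is the TV denoising of $\eta_\alpha/\alpha$ with weight $\beta/\alpha$. Denoising commutes with translations, and it is nonexpansive in $L^\infty$ by the comparison principle. This proves (d). □

Suppose that $\partial E_t$ and $\partial E_{t'}$ meet, with $t<t'$. The sets are nested, so their normals agree at the common point. By uniqueness for the differential equation $\beta H=\eta_0$, they share a whole boundary curve. That curve also bounds all the intermediate level sets.

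**Definition 4.1.** An *edge* of $u_0$ is a curve $\Gamma$ that is a component of $\partial E_t$ for more than one $t$. These levels form an interval with endpoints $t_\Gamma^-<t_\Gamma^+$. We put
$$a_\Gamma=t_\Gamma^+-t_\Gamma^-,\qquad m_\Gamma=\tfrac12(t_\Gamma^++t_\Gamma^-). \tag{4.1}$$

The edges are disjoint and at most countable, and every jump point of $u_0$ lies on one.

### 4.2 The Jacobi operator

Let $E\in\mathcal M(g_0)$, and let $\Gamma$ be a component of $\partial E$ with arc length $s$. A small normal graph $w$ over $\Gamma$ has curvature $g/\beta$ exactly when
$$\Phi(w,g):=\beta\Big[\frac H\ell-\frac1{1+Hw}\Big(\frac{w'}\ell\Big)'\Big]-g(x+w\nu)=0, \tag{4.2}$$
where $\ell=((1+Hw)^2+w'^2)^{1/2}$ and $H$ is the curvature of $\Gamma$. The derivative of $G_g$ with respect to $w$, in the direction $z$, is $\int_\Gamma\Phi(w,g)\,z\,(1+Hw)\,ds$.

The map $\Phi:C^2(\Gamma)\times C^1(\Omega)\to C^0(\Gamma)$ is of class $C^1$ near $(0,g_0)$. Its derivative in $w$ at that point is the Jacobi operator
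$$L_\Gamma z=-\beta z''-(\beta H^2+\partial_\nu g_0)z .$$
Hence solutions of (4.2) satisfy
$$L_\Gamma w=(g-g_0)|_\Gamma+o\big(\|w\|_{C^2}+\|g-g_0\|_{C^1}\big). \tag{4.3}$$

Since $E$ is a minimizer, $L_\Gamma\ge0$. The lowest eigenvalue is simple, with a normalized eigenfunction $\phi>0$. Thus $L_\Gamma:C^2\to C^0$ is an isomorphism between the subspaces orthogonal to $\phi$.

We call $\Gamma$ *strictly stable* if the lowest eigenvalue is positive. In that case we define $\psi_\Gamma$ by
$$L_\Gamma\psi_\Gamma=1, \tag{4.4}$$
and $\psi_\Gamma>0$ by the maximum principle. Otherwise we call $\Gamma$ *degenerate* and set $\psi_\Gamma=+\infty$ and $1/\psi_\Gamma=0$. For level curves of $u_0$ we always take $g_0=\eta_0$.

**Lemma 4.3.** *Suppose that $\Phi(w,g)=0$ and $\Phi(\tilde w,g-\varepsilon)=0$ for a constant $\varepsilon>0$. As $(w,\tilde w,g)\to(0,0,g_0)$,*
$$\frac{\varepsilon}{w-\tilde w}\to\frac1{\psi_\Gamma}\quad\text{uniformly on }\Gamma .$$

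*Proof.* Put $z=w-\tilde w$. Since $\Phi(w,g)-\Phi(\tilde w,g)=\varepsilon$, we have $z\ne0$ and
$$L_\Gamma z=\varepsilon+o(\|z\|_{C^2}).$$
If $\Gamma$ is strictly stable, inversion gives $z/\varepsilon\to\psi_\Gamma$ in $C^2$.

If $\Gamma$ is degenerate, integration against $\phi$ gives $\varepsilon=o(\|z\|_{C^2})$. Hence $L_\Gamma z=o(\|z\|_{C^2})$, and $z$ differs from a multiple of $\phi$ by $o(\|z\|_{C^2})$ in $C^2$. Since $\phi>0$, it follows that $\min|z|\ge c\|z\|_{C^2}$. So $\varepsilon/z\to0$ uniformly. □

### 4.3 The ramp that replaces an edge

All level lines of $u_\alpha$ involve the same function $\eta_\alpha$. We can therefore compare them with each other without knowing how fast $\eta_\alpha$ converges.

**Proposition 4.1.** *Assume (H). Let $\Gamma$ be an edge, and let $t_\Gamma^-<t_1<t_2<t_\Gamma^+$. Fix a sufficiently thin tube around $\Gamma$, with normal coordinate $y$. For small $\alpha$ and $t\in[t_1,t_2]$, the set $E_t^\alpha$ is given in the tube by $y<w_t^\alpha(s)$, where $\sup_t\|w_t^\alpha\|_{C^2}\to0$. Moreover,*
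$$\frac{\alpha(t'-t)}{w_t^\alpha-w_{t'}^\alpha}\to\frac1{\psi_\Gamma} \tag{4.5}$$
*uniformly on $\Gamma$ and in $t_1\le t<t'\le t_2$.*

*Proof.* Choose $t_0\in(t_\Gamma^-,t_1)$ and $t_3\in(t_2,t_\Gamma^+)$. Take the tube so thin that $E_{t_0}$ and $E_{t_3}$ both equal $\{y<0\}$ in the tube of twice its width.

Let $\alpha\to0$, with $t$ varying in $[t_1,t_2]$. Every limit $E$ of the sets $E_t^\alpha$ satisfies $E_{t_3}\subset E\subset E_{t_0}$. Lemma 4.1 therefore gives the first assertion. For (4.5), apply Lemma 4.3 with $g=\eta_\alpha-\alpha t$ and $\varepsilon=\alpha(t'-t)$. □

Thus the level lines near a strictly stable edge are asymptotically equally spaced. They form a linear ramp of width $\alpha a_\Gamma\psi_\Gamma(s)$. Near a degenerate edge, the width divided by $\alpha$ tends to infinity.

**Proposition 4.2.** *Assume (H). With sums over the edges of $u_0$,*
$$\lim_{\alpha\to0}\ \alpha\int_\Omega|\nabla u_\alpha|^2=\sum_\Gamma a_\Gamma\int_\Gamma\frac{ds}{\psi_\Gamma}, \tag{4.6}$$
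$$\liminf_{\alpha\to0}\frac{\|u_\alpha-u_0\|^2}{\alpha}\ge\frac1{12}\sum_\Gamma a_\Gamma^3\int_\Gamma\psi_\Gamma\,ds. \tag{4.7}$$

*Proof.* Fix a sequence $\alpha\to0$. By the coarea formula,
$$\alpha\int_\Omega|\nabla u_\alpha|^2=\int_{-M}^M\int_{\partial E_t^\alpha}\alpha|\nabla u_\alpha|\,ds\,dt,$$
and the inner integrals are at most $M^2$. For almost every $t$, we have $|\{u_0=t\}|=0$, and each $u_\alpha$ in the sequence is differentiable almost everywhere on $\partial E_t^\alpha$. Fix such a $t$ and a component $\Gamma$ of $\partial E_t$.

As $(\alpha,t')\to(0,t)$ we have $E_{t'}^\alpha\to E_t$, so Lemma 4.1 provides graphs $w_{t'}^\alpha$ over $\Gamma$. For fixed $\alpha$ they tend to $w_t^\alpha$ as $t'\downarrow t$. At a point of differentiability on the graph of $w_t^\alpha$, the tangential derivative of $u_\alpha$ vanishes, and
$$-\partial_yu_\alpha=\lim_{t'\downarrow t}\frac{t'-t}{w_t^\alpha-w_{t'}^\alpha}.$$
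By Lemma 4.3, $\alpha|\nabla u_\alpha|=1/\psi_\Gamma+o(1)$ at these points. Dominated convergence shows that the limit in (4.6) equals
$$\int_{-M}^M\sum_{\Gamma\subset\partial E_t}\int_\Gamma\frac{ds}{\psi_\Gamma}\,dt .$$
Only strictly stable curves contribute, and each of them is an edge. Indeed, $E_{t'}\to E_t$ as $t'\downarrow t$, and (4.3) with $g=\eta_0$ forces the graph over such a curve to vanish. This proves (4.6).

For (4.7), use the setting of Proposition 4.1, and put $m=(t_1+t_2)/2$ and $h=(t_2-t_1)/2$. In the tube $U$ we have $|u_0-m|\ge h$. For $0<\tau<h$, it follows that $|u_\alpha-u_0|\ge h-\tau$ between the graphs of $w_{m+\tau}^\alpha$ and $w_{m-\tau}^\alpha$. By (4.5), the area of this region divided by $\alpha$ tends to $2\tau\int_\Gamma\psi_\Gamma$. The layer cake formula and Fatou's lemma give
$$\liminf_{\alpha\to0}\frac1\alpha\int_U|u_\alpha-u_0|^2\ge\int_0^h4\tau(h-\tau)\,d\tau\int_\Gamma\psi_\Gamma=\frac{(t_2-t_1)^3}{12}\int_\Gamma\psi_\Gamma .$$
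Add these bounds over finitely many edges, using disjoint tubes. Then let the intervals and the family of edges increase. □

### 4.4 The relationship with other results

Normal graphs and the second variation are used in [12] to show that the shapes in a piecewise constant image persist under small noise. That result assumes a non-degenerate source condition. Propositions 4.1 and 4.2 need no such condition. They also allow a non-injective $K$, infinitely many edges, and regions where $u_0$ varies continuously.

Proposition 5.2 below is an analogue of White's theorem on generic metrics [18]. Here the function $\eta_0$ cannot be perturbed freely, since it depends on the solution and always lies in $\beta\,\partial TV(0)$. The proposition concerns a fixed $\beta$, and it makes no claim about the noiseless source condition of [12].

## 5 Convergence analysis for analytic kernels

In this section $f\in L^2(\Omega)$, and we assume:

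**(A)** The kernel $k$ is real analytic, and none of its Fourier coefficients vanishes.

The periodized Gaussian satisfies (A). Under (A), the operator $K$ is injective on measures, $u_0$ is the only minimizer of $F$, and $K^*:L^2\to C^1$ is compact. We proceed in three stages.

- We describe how the minimizing sets depend on the residual $q$.
- We compute the limit of $\|u_\alpha-u_0\|^2/\alpha$.
- We show that degenerate edges are exceptional.

Part (a) of the following lemma adapts Tomi's finiteness argument for surfaces of least area [19].

**Lemma 5.1.** *Assume (A).*

*(a) The family $\mathcal M(K^*q)$ is finite for every $q\in L^2$.*

*(b) The set $\mathcal P=\{(q,E):E\in\mathcal M(K^*q)\}$ is a countable union of graphs of Lipschitz maps $q\mapsto S_i(q)$, each defined on a subset of $L^2$.*

*Proof.* Fix $(\bar q,\bar E)\in\mathcal P$ and a component $\Gamma$ of $\partial\bar E$. The kernel extends holomorphically to a strip, so $(w,q)\mapsto\Phi(w,K^*q)$ is analytic. By the analytic implicit function theorem, the system
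$$\Phi(w,K^*q)=b\,\phi,\qquad\int_\Gamma w\phi\,ds=\tau$$
has a unique small solution $w=\omega(\tau,q)$, $b=b(\tau,q)$, analytic near $(0,\bar q)$. Differentiation gives $\partial_\tau\omega(0,\bar q)=\phi$.

By Lemma 4.1, every nearby pair $(q,E)\in\mathcal P$ is described near $\Gamma$ by $\omega(\tau,q)$, for some $\tau$ with $b(\tau,q)=0$. If $b(\cdot,q)$ vanishes identically, the first variation shows that the energy is constant along $\omega(\cdot,q)$. Moving this one curve then gives a continuous family of distinct minimizers through $E$.

(a) Suppose that the compact set $\mathcal M(K^*\bar q)$ is infinite. Choose an accumulation point $\bar E$ of largest area. For some component of its boundary, the zeros of $b(\cdot,\bar q)$ accumulate at $0$, so this function vanishes identically. The resulting family consists of accumulation points. Since $\phi>0$, its members with small $\tau>0$ have larger area than $\bar E$. This is a contradiction.

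(b) The space $\mathcal P$ is separable, so it suffices to cover a neighborhood of each pair. By (a), for a nearby pair $(q,E)$ the function $b(\cdot,q)$ does not vanish identically. Thus, for some $n\ge1$, the point $(\tau,q)$ lies in
$$\{\partial_\tau^{n-1}b=0,\ \partial_\tau^nb\ne0\}.$$
By the implicit function theorem and separability, this set is covered by countably many Lipschitz graphs $\tau=\tau(q)$. Choose one such graph for each component of $\partial\bar E$. This gives countably many Lipschitz maps, which we restrict to the points where their graphs lie in $\mathcal P$. □

In particular, $u_0$ takes finitely many values, and every component of every $\partial E_t$ is an edge. Near an edge, $u_0$ equals $t_\Gamma^+$ on the inner side and $t_\Gamma^-$ on the outer side.

When all edges are strictly stable, consider the strictly convex problem
$$\min_{r\in L^2}\ \frac12\|r\|^2+\frac12\sum_\Gamma a_\Gamma\int_\Gamma(K^*r-m_\Gamma)\,L_\Gamma^{-1}(K^*r-m_\Gamma)\,ds, \tag{5.1}$$
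subject to the finitely many constraints
$$\int_E(K^*r-u_0)\le0\quad\text{for }E\in\mathcal M(\eta_0),\quad\text{with equality for all }E=E_t. \tag{5.2}$$
Its solution determines the positions of the ramps.

**Proposition 5.1.** *Assume (A). Then $\Lambda=\lim_{\alpha\to0}\|u_\alpha-u_0\|^2/\alpha$ exists in $[0,\infty]$. If some edge is degenerate, then $\Lambda=\infty$. Otherwise (5.1)–(5.2) has a unique solution $r$, and, with $\chi_\Gamma=L_\Gamma^{-1}(K^*r|_\Gamma)$,*
$$\Lambda=2\sum_\Gamma\int_\Gamma\int_{t_\Gamma^-}^{t_\Gamma^+}\Big[(t-t_\Gamma^-)(\chi_\Gamma-t\psi_\Gamma)_++(t_\Gamma^+-t)(t\psi_\Gamma-\chi_\Gamma)_+\Big]dt\,ds<\infty. \tag{5.3}$$
*In particular, $\Lambda=0$ if and only if $u_0$ is constant.*

*Proof.* The degenerate case follows from (4.7). Assume that all edges are strictly stable.

*Step 1: first-order bounds.* Put $\delta=\|u_\alpha-u_0\|_{L^1}$ and $\rho=\|q_\alpha-q_0\|$. For $|t|\le M$, let $\hat E_t^\alpha$ be the member of $\mathcal M(\eta_0)$ nearest to $E_t^\alpha$. By Lemma 4.1, $E_t^\alpha$ is a normal deformation of $\hat E_t^\alpha$ that tends to zero in $C^2$, uniformly in $t$. Set
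$$\hat u_\alpha=-M+\int_{-M}^M1_{\hat E_t^\alpha}\,dt .$$
Both $\hat u_\alpha$ and $u_0$ lie in the finite-dimensional space $V=\operatorname{span}\{1_E:E\in\mathcal M(\eta_0)\}$.

Call $t$ *good* if $\hat E_t^\alpha=E_t$, and *bad* otherwise. At a bad level, $|E_t^\alpha\triangle E_t|\ge c>0$. Since $\delta=\int|E_t^\alpha\triangle E_t|\,dt$, the bad levels have measure at most $C\delta$. At a good level, (4.3) and strict stability give
$$|E_t^\alpha\triangle E_t|\le C(\rho+\alpha). \tag{5.4}$$
Hence $\|u_\alpha-\hat u_\alpha\|_{L^1}\le C(\rho+\alpha)+o(1)\delta$. The operator $K$ is injective on $V$ and bounded from $L^1$ to $L^2$, so
$$\|\hat u_\alpha-u_0\|_{L^1}\le C\|K(\hat u_\alpha-u_0)\|\le C\rho+C\|u_\alpha-\hat u_\alpha\|_{L^1}.$$
These two estimates give $\delta\le C(\rho+\alpha)$. Monotonicity in (2.3) gives
$$\rho^2\le\alpha\langle u_\alpha,u_0-u_\alpha\rangle\le M\alpha\delta .$$
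Therefore $\rho$, $\delta$, $\|\hat u_\alpha-u_0\|_{L^1}$ and the measure of the bad levels are all $O(\alpha)$.

*Step 2: the limit of the residual.* Take any sequence $\alpha\to0$ along which
$$(q_\alpha-q_0)/\alpha\rightharpoonup r\ \text{ in }L^2,\qquad(\hat u_\alpha-u_0)/\alpha\to d\ \text{ in }V .$$
Then $(\eta_\alpha-\eta_0)/\alpha\to K^*r$ in $C^1$. A level $t$ that is not a value of $u_0$ is good for small $\alpha$. By (4.3), its graphs satisfy
$$w_t^\alpha/\alpha\to L_\Gamma^{-1}(K^*r-t). \tag{5.5}$$
Test $(u_\alpha-u_0)/\alpha$ against $K^*v$, with $v\in L^2$. The bad levels contribute $o(1)$ to $(u_\alpha-\hat u_\alpha)/\alpha$ in $L^1$. On the good levels we use (5.4), (5.5) and dominated convergence. The result is
$$-\langle r,v\rangle=\langle K^*v,d\rangle+\sum_\Gamma a_\Gamma\int_\Gamma K^*v\;L_\Gamma^{-1}(K^*r-m_\Gamma)\,ds. \tag{5.6}$$

Next, $(\xi_\alpha-\eta_0)/\alpha\to K^*r-u_0$ in $L^2$. Lemma 4.2(a) shows that $\min G_{\eta_0}=0$, and it gives
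$$\int_E(\xi_\alpha-\eta_0)\le0\quad\text{for }E\in\mathcal M(\eta_0),\qquad\int_{E_t^\alpha}(\xi_\alpha-\eta_0)\ge0 .$$
Thus $\int_E(K^*r-u_0)\le0$ for all $E\in\mathcal M(\eta_0)$. Equality holds for each $E$ that occurs among the $\hat E_t^\alpha$ for infinitely many terms of the sequence, and this includes every $E_t$. So $r$ satisfies (5.2). Also $\langle K^*r-u_0,\hat u_\alpha-u_0\rangle=0$ eventually, so $\langle K^*r-u_0,d\rangle=0$.

Any $r'$ satisfying (5.2) has $\langle K^*r'-u_0,\hat u_\alpha-u_0\rangle\le0$, and hence $\langle K^*r'-u_0,d\rangle\le0$. By (5.6), the derivative of the objective (5.1) at $r$ in the direction $r'-r$ is
$$-\langle K^*(r'-r),d\rangle\ge0 .$$
Therefore $r$ is the unique solution of (5.1)–(5.2). It does not depend on the sequence, so (5.5) holds as $\alpha\to0$.

*Step 3: the error.* We use the identity
$$\|u_\alpha-u_0\|^2=2\int_{-M}^M\int_{E_t^\alpha\triangle E_t}|u_0-t|\,dx\,dt .$$
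On $E_t^\alpha\triangle E_t$ we have $|u_0-t|\le|u_0-u_\alpha|$, so the inner integral is at most $\delta=O(\alpha)$. Divide by $\alpha$. If $t$ is not a value of $u_0$, then by (5.5) the inner integral divided by $\alpha$ tends to
$$\sum_{\Gamma\subset\partial E_t}\int_\Gamma\Big[(t-t_\Gamma^-)(\chi_\Gamma-t\psi_\Gamma)_++(t_\Gamma^+-t)(t\psi_\Gamma-\chi_\Gamma)_+\Big]ds .$$
Dominated convergence gives (5.3). A nonconstant $u_0$ has an edge, and then $\Lambda>0$ by (4.7). □

A *Lipschitz hypersurface* in $L^2$ is the graph of a real Lipschitz function over a closed hyperplane.

**Proposition 5.2.** *Assume (A) and fix $\beta>0$. The data $f$ for which $u_0$ has a degenerate edge lie in a countable union of Lipschitz hypersurfaces of $L^2(\Omega)$.*

*Proof.* Write $u(f)$ for the minimizer and $q(f)=f-Ku(f)$. Monotonicity of $\partial TV$ gives
$$\|q(f')-q(f)\|^2\le\langle q(f')-q(f),f'-f\rangle. \tag{5.7}$$
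Let $S_i$ be the maps of Lemma 5.1. For a finite index set $I$ and an integer $l$, let $Z$ be the set of data with a degenerate edge such that
$$\|u(f)\|_\infty<l,\qquad\mathcal M(K^*q(f))=\{S_i(q(f)):i\in I\}.$$
Countably many such sets cover the exceptional data, so we consider one of them.

Fix $f\in Z$ and put $q=q(f)$. Let $\Gamma\subset\partial S_j(q)$, $j\in I$, be a degenerate edge, so that $L_\Gamma\phi=0$. Let $\mu$ be the measure $\phi\,ds$ on $\Gamma$, and put $e=K\mu\ne0$. We claim that there is no sequence
$$f_n=f+\lambda_ne+o(\lambda_n)\in Z,\qquad\lambda_n\downarrow0. \tag{5.8}$$

Suppose that there is one, and put $q_n=q(f_n)$. By (5.7), $q_n-q=O(\lambda_n)$. By Lemma 4.1, the boundary of $S_j(q_n)$ contains a graph $w_n$ over $\Gamma$ with $w_n\to0$ in $C^2$. Since $S_j$ is Lipschitz, $\|w_n\|_{L^1}=O(\lambda_n)$. Splitting off the component along $\phi$ shows that
$$\|w_n\|_{C^2}\le C\big(\|L_\Gamma w_n\|_\infty+\|w_n\|_{L^1}\big).$$
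With (4.3), this gives $\|w_n\|_{C^2}=O(\lambda_n)$. Integrating (4.3) against $\phi$ now yields
$$\langle q_n-q,e\rangle=o(\lambda_n).$$
By (5.7) and (5.8), the bound on the residual improves to $q_n-q=o(\lambda_n)$.

It follows that $|S_i(q_n)\triangle S_i(q)|=o(\lambda_n)$ for all $i\in I$. The layer cake formula writes $u(f_n)+l$ as a combination of the indicators of the $S_i(q_n)$, with coefficients in $[0,2l]$. So $u(f_n)$ is within $o(\lambda_n)$ in $L^1$ of the space
$$V=\operatorname{span}\{1_{S_i(q)}:i\in I\},$$
which contains $u(f)$ and the constants. On the other hand,
$$K\big(u(f_n)-u(f)\big)=f_n-f-(q_n-q)=\lambda_ne+o(\lambda_n).$$
Hence $e$ belongs to the finite-dimensional space $KV$. Injectivity gives $\mu\in V$. This is impossible, since $\mu$ is a nonzero singular measure. The claim is proved.

The rest is the classical covering argument for sets with a missing tangent direction [20]. Fix a countable dense set of unit vectors. By the claim, each $f\in Z$ admits a vector $e'$ in this set and an integer $n\ge2$ such that
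$$\langle f'-f,e'\rangle\le(1-1/n)\|f'-f\|\quad\text{for all }f'\in Z\text{ with }\|f'-f\|<1/n .$$
Divide the points with a given pair $(e',n)$ into countably many pieces of diameter less than $1/n$. Within a piece the inequality also holds with $f$ and $f'$ exchanged. The piece is therefore a Lipschitz graph over a subset of $(e')^\perp$, and the Lipschitz function extends to the whole hyperplane. □

**Corollary 5.1.** *Assume (A), fix $\beta>0$, and let $f$ have a Gaussian law with full support in $L^2(\Omega)$. Almost surely, either $u_0$ is constant, or*
$$\|u_\alpha-u_0\|\sim\sqrt{\Lambda\alpha}\quad(\alpha\to0),$$
*with $0<\Lambda<\infty$ given by (5.3).*

*Proof.* The Cameron-Martin space of the law is dense. Given a Lipschitz hypersurface, we can therefore choose a Cameron-Martin direction such that every parallel line meets the hypersurface at most once. The conditional laws on these lines are nondegenerate Gaussians, so the hypersurface has probability zero. Now apply Propositions 5.1 and 5.2. □

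## 6 Examples

**Example 6.1.** Quadratic growth alone does not imply Proposition 3.1. For $0<\theta<1$, consider the convex function
$$F(x,y)=\frac{(x-1)^2}{1+y^\theta}\quad\text{on }\mathbb R\times[0,1].$$
It grows quadratically away from its solution set $\{1\}\times[0,1]$. Eliminating $x$ from $F_\alpha$ leaves
$$\frac{\alpha}{2+\alpha(1+y^\theta)}+\frac\alpha2y^2 .$$
The minimizer satisfies $y\sim(\theta\alpha/4)^{1/(2-\theta)}$. So every exponent in $(\frac12,1)$ occurs.

**Example 6.2.** The bound (4.7) is attained. Let $k$ be a periodized isotropic Gaussian, let $a>0$, and put
$$u_0=a\,1_{\{|x_1|<1/4\}},\qquad z=\sin2\pi x_1,\qquad f=Ku_0+\beta(K^*)^{-1}z' .$$
The field $(z,0)$ has length at most one and equals $\nu$ on the two lines $x_1=\pm\frac14$. Hence $u_0$ is the minimizer, $\eta_0=\beta z'$, and $\mathcal M(\eta_0)$ consists of $\emptyset$, the strip and $\Omega$. On both edges,
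$$L_\Gamma=-\beta\partial_s^2+4\pi^2\beta,\qquad\psi_\Gamma=\frac1{4\pi^2\beta}.$$
Problem (5.1)–(5.2) is invariant under $r\mapsto a-r(\frac12-x_1,x_2)$. So $K^*r=a/2$ on the edges, and the ramps are centered. Formulas (5.3) and (4.6) give
$$\|u_\alpha-u_0\|^2\sim\frac{a^3\alpha}{24\pi^2\beta},\qquad\int_\Omega|\nabla u_\alpha|^2\sim\frac{8\pi^2a\beta}{\alpha}.$$

**Example 6.3.** Degenerate edges exist. In Example 6.2, replace $z$ with $(3z-z^3)/2$. The minimizer is unchanged, but now $L_\Gamma=-\beta\partial_s^2$ on both edges. Thus $\Lambda=\infty$, and the exceptional set in Proposition 5.2 is not empty.

## 7 Conclusions

On a fixed grid, the square term used in [4] changes the restored image by $O(\alpha)$. In the continuous isotropic model under (H), it removes every edge, and an image with an edge moves by at least a multiple of $\sqrt\alpha$. A strictly stable edge becomes a ramp whose width is found from the linear equation (4.4). For injective analytic blurs and almost every datum, all edges are of this kind, and (5.3) gives the exact constant in the error. We have not treated the joint limit in $\alpha$ and the pixel size, or the wavelet term in the continuous setting.

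## References

[1] L. Rudin, S. Osher and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[2] J.-F. Aujol, *Some first-order algorithms for total variation based image restoration*, J. Math. Imaging Vision, 34 (2009), pp. 307–327.

[3] C. A. Micchelli, L. Shen and Y. Xu, *Proximity algorithms for image models: denoising*, Inverse Problems, 27 (2011), 045009.

[4] W. Zhu, S. Shu and L. Cheng, *An efficient proximity point algorithm for total-variation-based image restoration*, Adv. Appl. Math. Mech., 6 (2014), pp. 145–164.

[5] M. Hintermüller and K. Kunisch, *Total bounded variation regularization as a bilaterally constrained optimization problem*, SIAM J. Appl. Math., 64 (2004), pp. 1311–1333.

[6] M. P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim., 18 (2007), pp. 1326–1350.

[7] Z. Zhou and A. M.-C. So, *A unified approach to error bounds for structured convex optimization problems*, Math. Program., 165 (2017), pp. 689–728.

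[8] T. T. A. Nghia and H. N. Pham, *Isolated calmness in regularized convex optimization*, arXiv:2601.18038, 2026.

[9] V. Caselles, A. Chambolle and M. Novaga, *Regularity for solutions of the total variation denoising problem*, Rev. Mat. Iberoam., 27 (2011), pp. 233–252.

[10] A. Chambolle, V. Duval, G. Peyré and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, arXiv:1602.00087, 2016.

[11] J. A. Iglesias, G. Mercier and O. Scherzer, *A note on convergence of solutions of total variation regularized linear inverse problems*, arXiv:1711.06495, 2017.

[12] Y. De Castro, V. Duval and R. Petit, *Exact recovery of the support of piecewise constant images via total variation regularization*, arXiv:2307.03709, 2023.

[13] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[14] J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

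[15] B. C. Eaves, *On quadratic programming*, Management Sci., 17 (1971), pp. 698–711.

[16] F. Maggi, Sets of Finite Perimeter and Geometric Variational Problems, Cambridge University Press, 2012.

[17] E. Acerbi, N. Fusco and M. Morini, *Minimality via second variation for a nonlocal isoperimetric problem*, Comm. Math. Phys., 322 (2013), pp. 515–557.

[18] B. White, *The space of minimal submanifolds for varying Riemannian metrics*, Indiana Univ. Math. J., 40 (1991), pp. 161–200.

[19] F. Tomi, *On the local uniqueness of the problem of least area*, Arch. Rational Mech. Anal., 52 (1973), pp. 312–318.

[20] S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne, 1937.
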